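\documentclass[aps,onecolumn,pre,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Dyson Brownian motion with arbitrary index under a square-root boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the exponent $\lambda_\beta(N,W)$ governing the probability $S(t)\propto t^{-\lambda_\beta(N,W)}$ that $N$ Dyson Brownian particles remain under the boundary $W\sqrt\tau$ until a large time $t$. For Dyson index $\beta=2$ it is known from a mapping to free fermions. We treat every fixed $\beta>0$. For $W=y\sqrt{2\beta N}$ with $y<1$ fixed, we prove that $\lambda_\beta$ is the sum of an explicit term of order $N^2$, an explicit term of order $N\ln N$, and an error $O(N)$. The logarithmic term vanishes only at $\beta=2$. In particular $\lambda_\beta(N,0)=\frac{\beta}{8}N^2+\frac{2-\beta}{2\pi^2}N\ln N+O(N)$, which for $\beta=1$ is the exponent for a real symmetric Brownian matrix to stay positive definite. These formulas follow from one estimate, valid uniformly for large $N$ from $W\to-\infty$ up to a distance of order $N^{-1/6}$ below the spectral edge.
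\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A boundary $W\sqrt\tau$ moves on the same scale as a diffusing particle. For this reason the probability that a Brownian motion avoids it decays as a power of time, with an exponent that varies with $W$ \cite{Breiman,Uchiyama}. Much less is known when many particles interact. A basic example is the Dyson Brownian motion (DBM) \cite{Dyson} with index $\beta>0$,
\begin{equation}\label{sde}
dx_i=\theta\sum_{j\neq i}\frac{d\tau}{x_i-x_j}+dB_i\;,\qquad \theta=\frac\beta2\;,\qquad x_1\le\dots\le x_N\;,
\end{equation}
where the $B_i$ are independent standard Brownian motions. Fix the positions at a time $t_0>0$, with $x_N(t_0)<W\sqrt{t_0}$. A standard spectral argument, recalled in Section \ref{sec:map}, gives
\begin{equation}\label{power}
S(t)={\rm Pr}\left[x_N(\tau)<W\sqrt\tau,\ \forall\tau\in[t_0,t]\right]\sim\mathcal A\,t^{-\lambda_\beta(N,W)}\;,\qquad t\to\infty\;,
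\end{equation}
with $\mathcal A>0$. The problem is to find the exponent.

Gauti\'e, Le Doussal, Majumdar and Schehr \cite{GLMS} solved it for $\beta=2$. They showed that $\lambda_2(N,W)+N(N-1)/4$, which is also the exponent for $N$ independent Brownian paths to avoid both the boundary and one another, is the ground state energy of free fermions in a harmonic well with a hard wall. They deduced that $\lambda_2(N,0)=N(N+1)/4$, and found the order $N^2$ term for $W\propto\sqrt N$ by a semiclassical calculation. The fermionic approach is pursued in \cite{GS,Thesis}. More recently, the square-root boundary was treated for coalescing and annihilating particles by Pfaffian methods \cite{FitzGerald}, and quasi-stationary laws of the DBM with collisions were studied at fixed $N$ \cite{GNW}.

For $\beta\ne2$ the fermions are replaced by a Calogero gas, with inverse square interactions, and no exact solution is available in the presence of the wall. Sen and Bhaduri studied this gas in traps without a wall by Thomas--Fermi and collective field approximations \cite{SB1,SB2}. In their formal expansion the first correction has relative order $1/N$. Rigorous energy lower bounds of Lieb--Thirring type for the repulsive gas are given in \cite{LS}, and the classical gas against a wall is studied at leading order in \cite{Kethepalli}. We know of no earlier determination of the large $N$ behavior of $\lambda_\beta$ for $\beta\neq2$ with the wall inside the spectrum.

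In this paper we obtain the first two terms for all $\beta>0$. To state the result, let
\begin{equation}
\sigma_R(x)=\frac{1}{2\pi\theta}\sqrt{(R^2-x^2)_+}
\end{equation}
be the semicircle of radius $R$ and mass $R^2/4\theta$. For $W<\sqrt{2\beta N}$ there is a unique $R>|W|$ such that $\int_{-R}^W\sigma_R=N$. With this $R$, set
\begin{equation}\label{defs}
\rho=\sigma_R(W)\;,\qquad n=\rho\,(R-|W|)\;,\qquad
\Lambda(N,W)=\frac{NR^2}{16}-\frac{W(R^2-W^2)^{3/2}}{96\pi\theta}-\frac{\theta N^2}{4}\;.
\end{equation}
The point $W$ divides $\sigma_R$ into two parts, and $n$ is within a factor $2$ of the mass of the smaller one.

\begin{theorem}
For every $\beta>0$ there are constants $C$ and $n_0$, depending only on $\beta$, such that for all $N\geq 1$ and $W<\sqrt{2\beta N}$ with $n\ge n_0$,
\begin{equation}\label{main}
\left|\lambda_\beta(N,W)-\Lambda(N,W)-\frac{\beta(2-\beta)}{8}\,\rho^2\ln n\right|\le C\rho^2\;.
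\end{equation}
\end{theorem}

Three special cases, each at fixed $\beta$ and large $N$, show what this estimate contains.

\noindent(i) Wall in the bulk. Let $W=y\sqrt{2\beta N}$, and define ${\sf r}>|y|$ by $\frac2\pi\int_{-{\sf r}}^y\sqrt{{\sf r}^2-u^2}\,du=1$. Uniformly for $y$ in compact subsets of $(-\infty,1)$,
\begin{equation}\label{bulk}
\lambda_\beta=\frac{\beta}{8}\big({\sf b}(y)-1\big)N^2+\frac{(2-\beta)({\sf r}^2-y^2)}{4\pi^2}\,N\ln N+O(N)\;,\qquad
{\sf b}(y)={\sf r}^2-\frac{2y}{3\pi}({\sf r}^2-y^2)^{3/2}\;.
\end{equation}
Here ${\sf b}$ is the scaling function of \cite{GLMS}, which therefore governs all $\beta$. The second term has no counterpart for free fermions.

\noindent(ii) Fixed wall. For $W=0$,
\begin{equation}\label{zero}
\lambda_\beta(N,0)=\frac{\beta}{8}N^2+\frac{2-\beta}{2\pi^2}\,N\ln N+O(N)\;.
\end{equation}
For $\beta=1,2,4$ this is, by reflection, the exponent for a real symmetric, complex Hermitian or quaternion self-dual Brownian matrix to remain positive definite. The exact value at $\beta=2$ shows that the error in \eqref{main} cannot in general be replaced by $o(\rho^2)$.

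\noindent(iii) Wall near the edge. Let $W=\sqrt{2\beta N}\,(1-\frac12sN^{-2/3})$. There is $s_0=s_0(\beta)$ such that, uniformly for $s_0\le s\le N^{1/6}$,
\begin{equation}\label{edge}
\lambda_\beta=N^{1/3}\left[\frac{\beta}{15\pi}\,s^{5/2}+\frac{3(2-\beta)}{8\pi^2}\,s\ln s+O(s)\right].
\end{equation}

The lower bound in \eqref{main} is obtained by placing a frozen distribution of charge behind the wall and completing a square. For the upper bound we place $K$ moving particles there, and cut the exact ground state of $N+K$ particles in two. This bounds the sum $\lambda_\beta(N,W)+\lambda_\beta(K,-W)$, up to a small shift of the walls. The lower bound for the second term then gives an upper bound for the first. The logarithm is the inverse square interaction lost across the cut, shared equally by the two sides.

Section \ref{sec:map} reduces the problem to a ground state energy. Sections \ref{sec:low} and \ref{sec:up} prove the lower and upper bounds. Section \ref{sec:lim} derives (i)--(iii) and adds the simpler case $y>1$, and Section \ref{sec:conc} concludes. Two estimates used along the way are proved in the appendices. Throughout, $\beta$ is fixed, we write $\lambda$ for $\lambda_\beta$, and $n_0$ is taken sufficiently large. Constants, including those in $O(\cdot)$ and $\asymp$, depend only on $\beta$ unless stated otherwise.

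\section{Mapping to a Calogero gas with a hard wall}\label{sec:map}

\subsection{Lamperti mapping and the survival exponent}

As in \cite{Breiman,GLMS}, the change of variables $X(T)=e^{-T/2}x(e^T)$ turns the boundary into a fixed wall at $W$. The process $X$ lives in $\mathcal C_N=\{x_1\le\dots\le x_N\}$. Its generator and its reversible probability measure are
\begin{equation}
L_N=\frac12\sum_i\partial_i^2+\sum_i\Big(\theta\sum_{j\ne i}\frac1{x_i-x_j}-\frac{x_i}2\Big)\partial_i\;,\qquad
d\mu_N\propto\prod_{i<j}(x_j-x_i)^{2\theta}\,e^{-|x|^2/2}\,dx\;.
\end{equation}
We use the following known facts, valid for all $\beta>0$. Equation \eqref{sde} has a unique continuous solution \cite{CL}, which is the radial Dunkl process of type $A$ \cite{Demni}. The semigroup of $X$ has a continuous symmetric density $p_T(x,x')$ with respect to $\mu_N$. It is diagonal in the orthogonal basis of generalized Hermite polynomials, which span the symmetric polynomials, with eigenvalue $e^{-kT/2}$ in degree $k$ \cite{BF,Rosler}. In particular it is Hilbert--Schmidt, and $-L_N$ has spectral gap $1/2$.

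Call a function \emph{admissible} if it is locally Lipschitz and grows, together with its gradient, at most polynomially. Since $\theta>0$, the density of $\mu_N$, extended by zero, has an integrable weak gradient. Integration by parts therefore produces no boundary terms:
\begin{equation}\label{ibp}
\int\Big[\partial_k\phi+\phi\Big(2\theta\sum_{j\ne k}\frac1{x_k-x_j}-x_k\Big)\Big]d\mu_N=0\qquad\text{for admissible }\phi\;.
\end{equation}
As $L_N$ is essentially self-adjoint on symmetric polynomials, the Dirichlet form of $X$ is the closure of $\frac12\int|\nabla F|^2d\mu_N$ on admissible functions. The process killed on leaving $D=\{x_N<W\}$ corresponds to the part of this form on $D$ \cite[Sec.~4.4]{FOT}. The bottom of its spectrum is thus
\begin{equation}\label{var}
\lambda(N,W)=\inf\left\{\frac{\frac12\int|\nabla F|^2d\mu_N}{\int F^2d\mu_N}\ :\ F\not\equiv0\text{ admissible},\ F=0\text{ for }x_N\ge W\right\},
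\end{equation}
which is nonincreasing in $W$.

Let us check that this is the exponent in \eqref{power}. The killed density $p^D_T$ is at most $p_T$. Hence the killed semigroup is compact, and $p^D_T(x,\cdot)\in L^2(\mu_N)$ for every $x$. If $\varphi$ is a normalized ground state, so is $|\varphi|$, and the latter is strictly positive in the connected interior of $D$ by the strong maximum principle. The lowest eigenvalue is therefore simple, and we may take $\varphi>0$. By continuity of paths, $p^D_s(X_0,\cdot)\ne0$ for some $s>0$, where $X_0=x(t_0)/\sqrt{t_0}$. The spectral theorem now gives
\[
S(t)\sim e^{-\lambda(\ln(t/t_0)-s)}\,\langle p^D_s(X_0,\cdot),\varphi\rangle\,\langle\varphi,1\rangle\;,
\]
which is \eqref{power}.

\subsection{The quantum problem}

Let $\Psi_N$ be the square root of the density of $\mu_N$. In the interior of $\mathcal C_N$ one has the usual identity of differential operators \cite{BF}
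\begin{equation}\label{calogero}
-\Psi_NL_N\Psi_N^{-1}=\sum_i\Big(-\frac12\partial_i^2+\frac{x_i^2}8-\frac14\Big)-\sum_{i<j}\frac{\theta(1-\theta)}{(x_i-x_j)^2}-\frac{\theta N(N-1)}4\;.
\end{equation}
At $\theta=1$ this is the free fermion Hamiltonian of \cite{GLMS}, up to a constant.

Both of our bounds use the following consequence of \eqref{ibp}. Let $g$ be admissible. Let $f$ be smooth and positive near the support of $g$, with $f$, $1/f$ and their first two derivatives polynomially bounded on that support. Then
\begin{equation}\label{gs}
\frac12\int|\nabla(gf)|^2d\mu_N=\int\Big(\frac12|\nabla g|^2-g^2\,\frac{L_Nf}{f}\Big)f^2d\mu_N\;.
\end{equation}
The same identity holds for $\mu_N\otimes\mu_K$ and $L_N+L_K$.

\subsection{Scales attached to a cut semicircle}\label{sec:scales}

To any pair $(R,w)$ with $|w|<R$ we attach $\sigma=\sigma_R$ and
\begin{equation}\label{scales}
\rho=\sigma(w)\;,\qquad\ell=1/\rho\;,\qquad\kappa=R-|w|\;,\qquad n=\rho\kappa\;,\qquad\delta=R^{-1/3}\;.
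\end{equation}
Thus $\ell$ is the particle spacing at $w$, and $\delta$ is the order of the spacing at the edge. From $R\kappa\le4\pi^2\theta^2\rho^2\le2R\kappa$ and $\kappa\le R$ we get
\begin{equation}\label{sizes}
\kappa\asymp n^{2/3}\delta\;,\qquad\rho^2\asymp R\kappa\asymp n^{2/3}R^{2/3}\;,\qquad n\le C\rho^2\;.
\end{equation}
In particular, for $n\ge n_0$ both $\ell$ and $\delta$ are small compared to $\kappa$, and $\ell\le\rho$. The function $(R^2-x^2)_+$ is $2R$-Lipschitz, so for all real $x$,
\begin{equation}\label{lip}
|\sigma(x)-\rho|\le2\rho\,\frac{|x-w|}\kappa\;,\qquad\sigma(x)\le\rho\Big(1+2\frac{|x-w|}\kappa\Big)^{1/2}.
\end{equation}
By concavity, $\sigma\ge\rho/2$ for $|x-w|\le\kappa/2$, and the smaller of the masses of $\sigma$ on the two sides of $w$ lies in $[n/2,n]$.

For any integer $N\ge1$, define
\begin{equation}
\Lambda_R(N,w)=\frac{NR^2}8-\frac{\theta N^2}4-\frac{\pi^2\theta^2}3\int_{-R}^w\sigma_R^3\;.
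\end{equation}
Its derivative in $R^2$ is $\frac18\big(N-\int_{-R}^w\sigma_R\big)$. So for $w=W$ it is maximal at the radius used in \eqref{defs}, and evaluating the integral there gives
\begin{equation}\label{max}
\Lambda(N,W)=\max_{R>|W|}\Lambda_R(N,W)\;.
\end{equation}
Finally, $\frac{\pi^2\theta^2}3\int_{-R}^R\sigma_R^3=R^4/64\theta$, whence
\begin{equation}\label{add}
\Lambda_R(N,w)+\Lambda_R(K,-w)=\frac{\theta NK}2\qquad\text{when }R^2=4\theta(N+K)\;.
\end{equation}

\section{Lower bound for the survival exponent}\label{sec:low}

\subsection{A general inequality}

Write $H\nu(y)={\rm p.v.}\int\nu(y')\,dy'/(y-y')$. The next lemma is an instance of Barta's bound \cite{Barta}. The square appearing in it is the collective field functional of \cite{AJL,SB2}. Here, however, it is evaluated on a density in the forbidden region, enters with a minus sign, and gives an inequality valid at every $N$.

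\begin{lemma}\label{lem:dual}
Let $u$ be real, smooth and compactly supported in $(W,\infty)$. Put $\nu=u^2$ and $k=\int\nu$. Then
\begin{equation}\label{dual}
\lambda(N,W)\ge\frac{\theta Nk}2-\frac12\int b(y)^2dy\;,\qquad b=\Big(\frac y2-\theta H\nu\Big)u-(1-\theta)u'\;.
\end{equation}
\end{lemma}

\begin{proof}
For $x_N\le W$ let $f=\exp\big(\theta\sum_i\int\ln(y-x_i)\nu(y)dy\big)$. Then $\partial_i\ln f=v(x_i)$, where $v(x)=\theta\int\nu(y)dy/(x-y)$, and
\[
\frac{L_Nf}f=\frac12\sum_i\big(v'(x_i)+v(x_i)^2-x_iv(x_i)\big)+\frac\theta2\sum_{i\ne j}\frac{v(x_i)-v(x_j)}{x_i-x_j}\;.
\]
Let $G(y)=\sum_i(y-x_i)^{-1}$. Partial fractions and integration by parts in $y$ give
\begin{align*}
\sum_iv'(x_i)&=-\theta\int G\nu'\;,&\sum_iv(x_i)^2&=-2\theta^2\int G\,\nu\,H\nu\;,\\
\sum_ix_iv(x_i)&=\theta Nk-\theta\int yG\nu\;,&\sum_{i\ne j}\frac{v(x_i)-v(x_j)}{x_i-x_j}&=-\theta\int G^2\nu+\theta\int G\nu'\;.
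\end{align*}
Adding these,
\[
-\frac{L_Nf}f=\frac{\theta Nk}2+\frac12\int(\theta Gu-b)^2-\frac12\int b^2\;.
\]
Now write any trial function in \eqref{var} as $gf$ and apply \eqref{gs}.
\end{proof}

\subsection{Semicircular charge behind the wall}

In the following statement no relation between $N$ and $R$ is assumed. We will need this freedom in Section \ref{sec:up}.

\begin{proposition}\label{prop:low}
For every $N\ge1$ and every pair $(R,w)$ with $n\ge n_0$,
\begin{equation}\label{lower}
\lambda(N,w+\ell)\ge\Lambda_R(N,w)+\frac{\theta(1-\theta)}2\rho^2\ln n-C\rho^2\;.
\end{equation}
\end{proposition}

\begin{proof}
Choose a smooth $\chi$ with values in $[0,1]$, supported in $[w+2\ell,R-\delta]$ and equal to $1$ on $[w+3\ell,R-2\delta]$. We take its $j$th derivative, $j=1,2$, to be $O(\ell^{-j})$ on the left ramp and $O(\delta^{-j})$ on the right one. Apply Lemma \ref{lem:dual} with $u=\chi\sqrt\sigma$.

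To expand $\int b^2$ we use three identities: $\theta H\sigma(y)=y/2$ on $(-R,R)$, $\int y\nu H\nu=k^2/2$, and $\int\nu(H\nu)^2=\frac{\pi^2}3\int\nu^3$. The last is the imaginary part of $\int(H\nu-i\pi\nu)^3=0$, which follows from Cauchy's theorem. We obtain
\begin{equation}\label{three}
\lambda(N,w+\ell)\ge\Phi+\frac{\theta(1-\theta)}2\mathcal J-\frac{(1-\theta)^2}2\int u'^2\;,
\end{equation}
where
\[
\Phi=\frac\theta4(N+k)^2-\frac{\theta N^2}4-\int\Big(\frac{y^2}8\nu+\frac{\pi^2\theta^2}6\nu^3\Big)\;,\qquad\mathcal J=\int\nu'\,H(\sigma-\nu)\;.
\]

{\it The term $\Phi$.} From $\frac\theta4(N+k)^2\ge\frac{R^2}8(N+k)-\frac{R^4}{64\theta}$ we get
\[
\Phi\ge\Lambda_R(N,w)-\pi^2\theta^2\int_w^R\Big(\frac{\sigma^3}3-\frac{\sigma^2\nu}2+\frac{\nu^3}6\Big)\;.
\]
The integrand vanishes where $\nu=\sigma$ and is at most $\sigma^3/3$ elsewhere. So the integral is at most $C(\rho^3\ell+R^{3/2}\delta^{5/2})$, which is $O(\rho^2)$ by \eqref{sizes}.

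{\it The gradient term.} On the support of $\chi$ we have $R-|y|\ge\delta$ and $\sigma'^2/\sigma\le C\sqrt R\,(R-|y|)^{-3/2}$. Hence
\[
\int u'^2\le2\int\chi'^2\sigma+\frac12\int\chi^2\frac{\sigma'^2}\sigma\le C\Big(\frac\rho\ell+\sqrt{R/\delta}\Big)\le C\rho^2\;.
\]

{\it The term $\mathcal J$.} Write $\sigma-\nu=\tau_1+\tau_2$, with $\tau_1$ supported in $[-R,w+3\ell]$ and $\tau_2$ in $[R-2\delta,R]$. Both are nonnegative, and smooth on $(-R,R)$. Then $\mathcal J=-\sum_j\int\nu\,(H\tau_j)'$, and
\[
-(H\tau_j)'(y)={\rm p.v.}\int\frac{\tau_j(x)-\tau_j(y)}{(x-y)^2}\,dx\;.
\]
Whenever $[y-h,y+h]\subset(-R,R)$, the modulus of this expression is at most
\[
h\sup_{|x-y|\le h}|\tau_j''(x)|+\frac{2\tau_j(y)}h+\int_{|x-y|>h}\frac{\tau_j(x)}{(x-y)^2}\,dx\;.
\]
Taking $h=\delta/2$ gives $|(H\tau_2)'(y)|\le C\sqrt R\,\delta^{3/2}(R-y)^{-2}$ on the support of $\nu$. Since $\nu(y)\le C\sqrt{R(R-y)}$, the contribution of $\tau_2$ is $O(R\delta)=O(\rho^2)$. Taking $h=\ell$ and using \eqref{lip} gives $|(H\tau_1)'|\le C\rho^2$ on $[w+2\ell,w+4\ell]$, where $\nu$ has bounded mass. Therefore
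\[
\mathcal J=\int_{x<w+3\ell}\int_{y>w+4\ell}\frac{\tau_1(x)\nu(y)}{(y-x)^2}\,dy\,dx+O(\rho^2)\;.
\]

Measure distances from $w+3\ell$ in units of $\ell$. Let $A(r)$ and $B(r)$ be the masses within distance $r$ of the two densities in this integral. By \eqref{lip}, both equal $r+O(1+r^2/n)$ for $r\le n/4$, and both are $O(r^{3/2}n^{-1/2})$ for $r\ge n/4$. One of the two densities has total mass $O(n)$. Lemma \ref{lem:log} of Appendix \ref{app:log} thus applies with $\varepsilon=1$, and gives $\mathcal J=\rho^2\ln n+O(\rho^2)$. Inserting the three estimates in \eqref{three} proves \eqref{lower}.
\end{proof}

Take $w=W$ and $R$ as in \eqref{defs}. Since $\lambda(N,W)\ge\lambda(N,W+\ell)$, the lower bound in \eqref{main} follows.

\section{Upper bound for the survival exponent}\label{sec:up}

Fix $N$ and $W$ as in the Theorem. In this section $R_*$ is the radius used in \eqref{defs}, and a star marks the scales \eqref{scales} of the pair $(R_*,W)$. We put $w=W-2\ell_*$. Unstarred scales belong to $(R,w)$, where $R$ satisfies
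\begin{equation}\label{window}
|R-R_*|\le2\kappa_*n_*^{-1/4}\;.
\end{equation}
In this range $\kappa$, $\rho$ and $n$ equal their starred values up to factors $1+O(n_*^{-1/4})$. Together with \eqref{max}, this gives
\begin{equation}\label{transfer}
w+\ell\le W\;,\qquad\rho^2\ln n=\rho_*^2\ln n_*+O(\rho_*^2)\;,\qquad\Lambda_R(N,w)\le\Lambda(N,W)+C\rho_*^2\;.
\end{equation}

\subsection{Adding particles behind the wall}

\begin{lemma}\label{lem:M}
There is an integer $K\ge1$ such that, with $M=N+K$, the radius $R=2\sqrt{\theta M}$ satisfies \eqref{window}, $\min(N,K)\le2n$, and
\begin{equation}\label{median}
\mu_M(x_N\le w)\ge\tfrac12\ge\mu_M(x_{N+1}\le w)\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $m(R)=\int_{-R}^w\sigma_R$, and let $\cN_M$ be the number of particles in $(-\infty,w]$ under $\mu_M$. We first claim that, for any integer $M$ whose radius $R=2\sqrt{\theta M}$ satisfies \eqref{window},
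\begin{equation}\label{conc}
\mu_M\big(|\cN_M-m(R)|\le Cn_*^{2/3}\big)\ge\tfrac34\;.
\end{equation}
By \cite[Theorem 1.1]{RRV}, $R^{1/3}(x_M-R)$ converges in law as $M\to\infty$, and so is tight. Since $\kappa R^{1/3}\asymp n^{2/3}$ is large, with probability at least $7/8$ no particle lies outside $[-R-\kappa,R+\kappa]$. Apply the counting estimate \eqref{count} of Appendix \ref{app:local}, with $U=0$, to $[w,w+2\kappa]$ if $w\ge0$ and to $[w-2\kappa,w]$ if $w<0$. As $\sigma_R$ has mass $M$, Chebyshev's inequality gives \eqref{conc}.

Next, $m(R_*)=N+O(1)$, and $m'(R)\ge\sigma_R(w)$ because $\partial_R\sigma_R\ge\partial_x\sigma_R$. Near $R_*$, consecutive values of $2\sqrt{\theta M}$ differ by $O(1/R_*)$, which is $O(\kappa_*/n_*)$ by \eqref{sizes}. We can thus choose integers $M_\pm$ whose radii satisfy
\[
\kappa_*n_*^{-1/4}\le\pm(R_\pm-R_*)\le2\kappa_*n_*^{-1/4}\;,
\]
and then $\pm(m(R_\pm)-N)\ge cn_*^{3/4}$. By \eqref{conc}, $\mu_M(\cN_M\ge N)$ is at most $1/4$ at $M_-$ and at least $3/4$ at $M_+$. Let $M$ be the first integer in $(M_-,M_+]$ at which it is at least $1/2$.

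By \cite{DE}, $\mu_M$ is the eigenvalue law of a symmetric tridiagonal matrix with independent entries. These are standard Gaussian on the diagonal, and distributed as $\chi_{j\beta}/\sqrt2$, $j=1,\dots,M-1$, next to it. Deleting the last row and column leaves the matrix for $\mu_{M-1}$. Cauchy interlacing then gives a coupling with $\cN_M\le\cN_{M-1}+1$, so
\[
\mu_M(\cN_M\le N)\ge\mu_{M-1}(\cN_{M-1}\le N-1)>\tfrac12\;.
\]
Thus $N$ is a median of $\cN_M$, and \eqref{conc} forces $|N-m(R)|\le Cn_*^{2/3}$. The smaller of $m(R)$ and $M-m(R)$ lies in $[n/2,n]$. Hence $K=M-N\ge1$ and $\min(N,K)\le2n$. The median property is \eqref{median}.
\end{proof}

We keep these values of $K$, $M$ and $R$ for the rest of the section.

\subsection{Pinning a gap at the wall}

By \eqref{median} and continuity in $a$, there is $a\in[0,1]$ for which $\xi=(1-a)x_N+ax_{N+1}$ satisfies $\mu_M(\xi\le w)=1/2$. Define
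\begin{equation}
\Delta=x_{N+1}-x_N\;,\qquad U=-\rho|\xi-w|\;,\qquad d\PP=\frac{e^Ud\mu_M}{\int e^Ud\mu_M}\;.
\end{equation}
Since $\sum_j|\partial_jU|\le\rho$, Lemma \ref{lem:local} of Appendix \ref{app:local} applies to $\PP$.

\begin{lemma}\label{lem:pin}
There is $\varepsilon=\varepsilon(\beta)\in(0,1/4]$ such that $\PP\big(|\xi-w|\le\ell/2,\ \Delta\ge2\varepsilon\ell\big)\ge1/32$.
\end{lemma}

\begin{proof}
{\it Position of the gap.} The density of $\mu_M$ is log-concave. By Pr\'ekopa's theorem on marginals \cite{Prekopa}, so is the density $p$ of $\xi$ under $\mu_M$. Let $F_\xi$ be its distribution function and $p_{\max}=\sup p$. The function $p\circ F_\xi^{-1}$ is concave on $(0,1)$, since its derivative $(\ln p)'\circ F_\xi^{-1}$ is nonincreasing. It follows that $p\ge p_{\max}/4$ wherever $1/4\le F_\xi\le3/4$.

Either $\mu_M(|\xi-w|\le\ell/2)\ge1/4$, or this lower bound on $p$ holds on all of $[w-\ell/2,w+\ell/2]$. In both cases
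\[
\mu_M(|\xi-w|\le\ell/2)\ge\tfrac14\min(1,\ell p_{\max})\;.
\]
On the other hand $\int e^Ud\mu_M\le\min(1,2\ell p_{\max})$. Hence
\begin{equation}\label{pos}
\PP(|\xi-w|\le\ell/2)\ge\frac{e^{-1/2}}8\ge\frac1{16}\;.
\end{equation}

{\it Size of the gap.} Let $z=w+i\ell$, and put
\[
Q=2\theta\sum_j\frac1{z-x_j}-z\;,\qquad Z=\sum_j\frac{\ell^2}{|z-x_j|^2}\;.
\]
By \eqref{local} and \eqref{imG}, $\|Q\|_2\le C\rho$ and $\|Z\|_2\le C$ in $L^2(\PP)$. Let $\psi$ equal $1$ on $[w-\ell,w+\ell]$, vanish outside $[w-2\ell,w+2\ell]$, and be linear in between. Apply \eqref{ibp} to $\phi=\psi(x_k)e^U$ and sum over $k>N$:
\begin{equation}\label{force}
\E\sum_{k>N}\Big[\psi'(x_k)+\psi(x_k)\Big(\partial_kU-x_k+2\theta\sum_{j\ne k}\frac1{x_k-x_j}\Big)\Big]=0\;.
\end{equation}
Call $j$ \emph{near} if $|x_j-w|\le3\ell$, and \emph{far} otherwise. There are at most $10Z$ near indices. If $x_k$ is in the support of $\psi$ and $j$ is far, then
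\[
\Big|\frac1{x_k-x_j}-\frac1{z-x_j}\Big|\le\frac{C\ell}{|z-x_j|^2}\;.
\]
Each near term of $\sum_j(z-x_j)^{-1}$ has modulus at most $\rho$. So for such $x_k$,
\[
\Big|2\theta\sum_{j\ {\rm far}}\frac1{x_k-x_j}-x_k\Big|\le|Q|+3\ell+C\rho Z\;.
\]
A pair of near indices $j,k>N$ contributes $2\theta(\psi(x_k)-\psi(x_j))/(x_k-x_j)=O(\rho)$ to \eqref{force}. Also $|\psi'|\le\rho$ and $|\partial_kU|\le\rho$. The terms that remain are nonnegative, and \eqref{force} yields
\[
\E\sum_{k>N}\ \sum_{j\le N,\ j\ {\rm near}}\frac{\psi(x_k)}{x_k-x_j}\le C\,\E\big[Z(\rho+|Q|+\rho Z)\big]\le C\rho\;.
\]
Let $\varepsilon\le1/4$. On the event $\{|\xi-w|\le\ell/2,\ \Delta<2\varepsilon\ell\}$, both $x_N$ and $x_{N+1}$ lie in $[w-\ell,w+\ell]$, so the double sum is at least $\rho/2\varepsilon$. This event has probability at most $C\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le1/32$ and use \eqref{pos}.
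\end{proof}

\subsection{Cutting the gas in two}

Let $\zeta_1,\zeta_2$ be fixed Lipschitz functions with values in $[0,1]$. We take $\zeta_1=1$ on $[-\frac12,\frac12]$ and $\zeta_1=0$ outside $(-1,1)$, while $\zeta_2=0$ on $(-\infty,1]$ and $\zeta_2=1$ on $[2,\infty)$. On $\mathcal C_N\times\mathcal C_K$, with coordinates $(x_1,\dots,x_N)$ and $(x_{N+1},\dots,x_M)$, set
\begin{equation}
g=\zeta_1\big(\rho(\xi-w)\big)\,\zeta_2(\rho\Delta/\varepsilon)\;,\qquad f=\prod_{i\le N<k}(x_k-x_i)_+^\theta\;,\qquad I=\sum_{i\le N<k}\frac1{(x_k-x_i)^2}\;.
\end{equation}
On $\{\Delta>0\}$ we have $\Psi_M\propto f\Psi_N\Psi_K$. Comparing \eqref{calogero} for $N$, $K$ and $M$ particles therefore gives
\begin{equation}
-\frac{(L_N+L_K)f}f=\frac{\theta NK}2+\theta(1-\theta)I\;.
\end{equation}
The function $gf$ is admissible, and it vanishes unless $x_N<w+\ell$ and $x_{N+1}>w-\ell$. Apply \eqref{var} in each group of variables with the other held fixed, reflecting the second group. Integrating over the fixed group, adding, and using \eqref{gs}, we find
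\begin{equation}\label{cut}
\lambda(N,w+\ell)+\lambda(K,-w+\ell)\le\frac{\theta NK}2+\theta(1-\theta)\,\tilde\E I+\frac{\int|\nabla g|^2d\mu_M}{2\int g^2d\mu_M}\;.
\end{equation}
Here $\tilde\E$ refers to the probability measure $\tilde\PP\propto g^2\mu_M$.

We have $g^2\le Ce^U$ and $|\nabla g|^2\le C\rho^2e^U$. Lemma \ref{lem:pin} gives $\int g^2d\mu_M\ge\frac1{32}\int e^Ud\mu_M$. Hence the last term of \eqref{cut} is $O(\rho^2)$, and $\tilde\PP\le C\,\PP$. In particular the counting estimates \eqref{count} and \eqref{rough} hold under $\tilde\PP$.

To evaluate $\tilde\E I$, let
\[
A(r)=\#\{i\le N:\ \xi-x_i\le r\ell\}\;,\qquad B(r)=\#\{k>N:\ x_k-\xi\le r\ell\}\;.
\]
Under $\tilde\PP$ we have $\Delta\ge\varepsilon\ell$ and $|\xi-w|\le\ell$. So $A(r)$ differs from the number of particles in $[w-r\ell,w]$ by at most the number within distance $\ell$ of the endpoints of this interval. The same is true of $B(r)$ and $[w,w+r\ell]$. By \eqref{count} and \eqref{lip}, the first hypothesis of Lemma \ref{lem:log} holds. For $r\ge n/4$, the product $A(r)B(r)$ is at most $\min(N,K)\le2n$ times the number of particles in $[w-2r\ell,w+2r\ell]$. The second hypothesis then follows from \eqref{rough}. We conclude that
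\begin{equation}\label{EI}
\tilde\E I=\rho^2\ln n+O(\rho^2)\;.
\end{equation}

The pairs $(R,w)$ and $(R,-w)$ have the same scales. We can thus bound $\lambda(K,-w+\ell)$ from below by Proposition \ref{prop:low}. Subtracting this bound from \eqref{cut}, and using \eqref{EI} and \eqref{add}, gives
\begin{equation}
\lambda(N,w+\ell)\le\Lambda_R(N,w)+\frac{\theta(1-\theta)}2\rho^2\ln n+C\rho^2\;.
\end{equation}
By \eqref{transfer} and monotonicity in the wall position, this is the upper bound in \eqref{main}. The Theorem is proved.

\section{The survival exponent in various limits}\label{sec:lim}

\subsection{Large $N$ with the wall in the bulk}

Put $W=2y\sqrt{\theta N}$ and $R=2{\sf r}\sqrt{\theta N}$. The condition $\int_{-R}^W\sigma_R=N$ becomes the equation defining ${\sf r}$ in the Introduction, and \eqref{defs} reads
\begin{equation}\label{scaled}
\Lambda=\frac{\theta N^2}4\big({\sf b}(y)-1\big)\;,\qquad\rho^2=\frac{N({\sf r}^2-y^2)}{\pi^2\theta}\;,\qquad n=\frac{2N}\pi({\sf r}-|y|)\sqrt{{\sf r}^2-y^2}\;.
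\end{equation}
On compact subsets of $y<1$ we have $\ln n=\ln N+O(1)$, with a constant depending on the subset. This gives \eqref{bulk}. At $y=0$ one has ${\sf r}^2={\sf b}=2$, which gives \eqref{zero}.

\subsection{Approach to the edge}

As $y\uparrow1$ we have ${\sf r}\to1$ and ${\sf r}^2-1=\frac2\pi\int_y^{\sf r}\sqrt{{\sf r}^2-u^2}\,du=O(({\sf r}-y)^{3/2})$. Therefore
\[
{\sf r}^2-y^2=2(1-y)+O\big((1-y)^{3/2}\big)\;.
\]
Differentiating \eqref{max} gives ${\sf b}'(y)=-\frac8{3\pi}({\sf r}^2-y^2)^{3/2}$, and ${\sf b}(1^-)=1$. Thus, in agreement with \cite{GLMS},
\[
{\sf b}(y)-1=\frac{32\sqrt2}{15\pi}(1-y)^{5/2}+O\big((1-y)^3\big)\;.
\]
For $1-y=\frac12sN^{-2/3}$, Eq.~\eqref{scaled} becomes
\[
\Lambda=\frac\beta{15\pi}N^{1/3}s^{5/2}+O(s^3)\;,\qquad\rho^2=\frac{sN^{1/3}}{\pi^2\theta}+O(s^{3/2})\;,\qquad n\asymp s^{3/2}\;.
\]
The condition $s\ge s_0$ ensures $n\ge n_0$. For $s\le N^{1/6}$ all the resulting errors are $O(sN^{1/3})$, and \eqref{edge} follows.

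\subsection{Wall beyond the edge}

For completeness we note that the case $y>1$ reduces to a known single-time estimate. Let $q(W)=\mu_N(x_N\ge W)$. By Cauchy--Schwarz, a trial function in \eqref{var} has variance at least $q(W)\int F^2d\mu_N$. The spectral gap $1/2$ on one side, and the trial function $\min(1,(W-x_N)_+)$ on the other, give
\[
\frac{q(W)}2\le\lambda(N,W)\le\frac{q(W-1)}{2(1-q(W-1))}\;.
\]
Under $\mu_N$, the variable $x_N/\sqrt{2\beta N}$ satisfies a large deviation principle at speed $N$, with rate $2\beta\int_1^y\sqrt{u^2-1}\,du$ for $y\ge1$ \cite[Theorem 2.6.6]{AGZ}. Hence, for fixed $y>1$,
\begin{equation}
\lim_{N\to\infty}\frac1N\ln\lambda\big(N,y\sqrt{2\beta N}\big)=-2\beta\int_1^y\sqrt{u^2-1}\,du\;.
\end{equation}

\section{Conclusion}\label{sec:conc}

For every fixed Dyson index, we have determined the survival exponent under a square-root boundary up to an error $O(\rho^2)$, provided the wall is below the spectral edge and $n\ge n_0$. The leading term is the free fermion scaling function of \cite{GLMS}, suitably rescaled. The next term, $\frac18\beta(2-\beta)\rho^2\ln n$, is a boundary energy of the Calogero gas. It raises the exponent for $\beta<2$ and lowers it for $\beta>2$.

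Several questions remain. We have not identified the term of order $\rho^2$. In the critical window, where $s$ in \eqref{edge} is bounded, our estimate and monotonicity give $\lambda=O(N^{1/3})$ but not the limit of $N^{-1/3}\lambda$. It would also be interesting to treat two moving boundaries, where the upper bound would require two simultaneous cuts.

\appendix

\section{Interaction across a cut}\label{app:log}

\begin{lemma}\label{lem:log}
Let $n\ge4$ and $0<\varepsilon\le1$. Let $\alpha,\gamma$ be finite, possibly random, measures on $[0,\infty)$ such that $a+b\ge\varepsilon$ for $\alpha\otimes\gamma$-almost all $(a,b)$. Suppose that $A(r)=\alpha([0,r])$ and $B(r)=\gamma([0,r])$ satisfy
\begin{align*}
\|A(r)-r\|_2+\|B(r)-r\|_2&\le C_1(1+r^{2/3}+r^2/n)&&\text{for }0\le r\le n/4\;,\\
\E[A(r)B(r)]&\le C_1n^{1/2}r^{3/2}&&\text{for }r\ge n/4\;.
\end{align*}
Then $\E\iint(a+b)^{-2}\alpha(da)\gamma(db)=\ln n+O(1)$, with a constant depending only on $C_1$ and $\varepsilon$.
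\end{lemma}

\begin{proof}
We have $(a+b)^{-2}=6\int_a^\infty\int_b^\infty(a'+b')^{-4}db'da'$. By Fubini's theorem the expectation equals
\[
6\int_\varepsilon^\infty\frac{dr}{r^4}\int_0^r\E[A(a)B(r-a)]\,da\;.
\]
For $r\ge n/4$ the inner integral is at most $C_1n^{1/2}r^{5/2}$, so this range contributes $O(1)$. For $\varepsilon\le r\le n/4$, put $e(r)=1+r^{2/3}+r^2/n\le Cr$. Cauchy--Schwarz gives $\E[A(a)B(r-a)]=a(r-a)+O(re(r))$. The first term contributes $\ln(n/4\varepsilon)$, and the second contributes $O\big(\int_\varepsilon^{n/4}e(r)r^{-2}dr\big)=O(1)$.
\end{proof}

\section{Local law for the pinned gas}\label{app:local}

The argument below is the second moment case of the loop equation method of Bourgade, Mody and Pain \cite{BMP}. We give it in full because we need it with the additional weight $e^U$.

Let $R=2\sqrt{\theta M}$, and let $(R,w)$ have $n\ge n_0$. Let $\PP\propto e^U\mu_M$, where $U\le0$ is Lipschitz and $\sum_j|\partial_jU|\le\rho$. Put $\Omega=[w-\kappa/2,w+\kappa/2]$, or $\Omega=[w-2\kappa,w+2\kappa]$ if $U=0$. For $z=E+i\eta$ with $\eta>0$, define
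\[
G=\sum_j\frac1{z-x_j}\;,\qquad G_0=\int\frac{\sigma(x)\,dx}{z-x}\;,\qquad Q=2\theta G-z\;,\qquad Q_0=2\theta G_0-z\;.
\]
Then $Q_0^2=z^2-R^2$. Let $\cN(J)$ denote the number of particles in $J$.

\begin{lemma}\label{lem:local}
For $E\in\Omega$ and $\eta>0$, with norms in $L^2(\PP)$,
\begin{gather}
\|\im(G-G_0)\|_2\le C/\eta\;,\qquad\|Q\|_2\le C(|Q_0|+1/\eta)\;,\label{local}\\
\|\im G\|_2+|\im G_0|\le C/\eta+C\rho\,(1+|z-w|/\kappa)^{1/2}\;.\label{imG}
\end{gather}
For every interval $J\subset\Omega$ of length $r\ell$,
\begin{equation}\label{count}
\Big\|\cN(J)-\int_J\sigma\Big\|_2\le C(1+r^{2/3})\;,
\end{equation}
and for every $r\ge1$,
\begin{equation}\label{rough}
\|\cN([w-r\ell,w+r\ell])\|_2\le Cr(1+r/n)^{1/2}\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_j=(z-x_j)^{-1}$ and $P=\theta G^2-zG+M$. Then $Q^2-Q_0^2=4\theta P$ and $\partial_jP=Qa_j^2$. Apply \eqref{ibp} to $\phi=a_j\bar Pe^U$ and sum over $j$. Using $(a_i-a_j)/(x_i-x_j)=a_ia_j$ and $\sum_jx_ja_j=zG-M$, we get
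\begin{equation}\label{loop}
\E|P|^2=-\E\Big[\bar P\Big((1-\theta)\sum_ja_j^2+\sum_ja_j\partial_jU\Big)+\bar Q\sum_ja_j\bar a_j^2\Big]\;.
\end{equation}
Here $|a_j|\le1/\eta$ and $\sum_j|a_j|^2=|\im G|/\eta\le|Q|/2\theta\eta$. Moreover $\sum_j|\partial_jU|\le C|Q_0|$. This is trivial if $U=0$, and otherwise follows from $|Q_0|\ge2\pi\theta\sigma(E)\ge\pi\theta\rho$ on $\Omega$. Young's inequality in \eqref{loop} then gives
\[
\|P\|_2^2\le\frac C{\eta^2}\big(\|Q\|_2^2+|Q_0|^2\big)\le\frac C{\eta^2}\big(|Q_0|^2+\|P\|_2\big)\;.
\]
Thus $\|P\|_2\le C(|Q_0|/\eta+1/\eta^2)$, and the bound on $\|Q\|_2$ follows.

Both $Q$ and $Q_0$ have negative imaginary part, and $\max_\pm|Q\pm Q_0|\ge|Q_0|$. Hence
\[
|\im(Q-Q_0)|\le\min_\pm|Q\pm Q_0|\le\min\Big(\frac{4\theta|P|}{|Q_0|},\ \sqrt{4\theta|P|}\Big)\;.
\]
Use the first expression if $\eta|Q_0|\ge1$ and the second otherwise. This proves \eqref{local}. Integrating \eqref{lip} against the Poisson kernel bounds $\im G_0$, which gives \eqref{imG}. Then \eqref{rough} follows from $\cN([w-\eta,w+\eta])\le2\eta|\im G(w+i\eta)|$.

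For \eqref{count}, take $\eta=r^{1/3}\ell$ and $h=r^{2/3}\ell$, so that $h^2=\eta|J|$. Let
\[
\phi_J(x)=\frac1\pi\int_J\frac{\eta\,dE}{(x-E)^2+\eta^2}\;.
\]
By \eqref{local}, $\|\sum_j\phi_J(x_j)-\int\phi_J\sigma\|_2\le C|J|/\eta=Cr^{2/3}$. If $d(x)$ is the distance from $x$ to the endpoints $e_\pm$ of $J$, then
\[
|\mathbf 1_J(x)-\phi_J(x)|\le\min\Big(1,\frac{\eta|J|}{d(x)^2}\Big)\le\sum_\pm\frac{2h^2}{(x-e_\pm)^2+h^2}\;.
\]
So replacing $\phi_J$ by $\mathbf 1_J$ costs at most $2h\sum_\pm(|\im G|+|\im G_0|)(e_\pm+ih)$. Since $h\le C\kappa$, \eqref{imG} bounds the norm of this quantity by $C(1+\rho h)=C(1+r^{2/3})$.
\end{proof}

\end{document}
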